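# A FACTORIZED SECANT METHOD FOR NONLINEAR LEAST SQUARES PROBLEMS: SUPERLINEAR CONVERGENCE UNDER A POLYAK–ŁOJASIEWICZ CONDITION ON THE RESIDUAL NORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A descent method for nonlinear least squares is proposed that evaluates the residual and its Jacobian once per iteration. The correction to the Jacobian depends linearly on the step, and the step is damped by the square root of a matrix that bounds the error of this correction. If the residual has locally Lipschitz second derivatives and the iterates are bounded, then only finitely many trial steps are rejected and the gradients tend to zero. If, in addition, the *unsquared* residual norm satisfies the Polyak–Łojasiewicz inequality near a limit point, then the iterates converge and the residual norms converge Q-superlinearly. No condition is imposed on the rank of the Jacobian or the size of the residual, and the solution need not be isolated. In particular, the iterates converge Q-superlinearly to singular zeros of any corank at which the residual grows at least quadratically. At zeros with a local error bound, the distance to the solution set decreases faster than quadratically. The method stores $O(mn^2)$ numbers and solves several convex subproblems between evaluations.

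## 1. Introduction

We consider the problem of minimizing

$$f(x)=\tfrac12\rho(x)^2,\qquad \rho(x)=\|r(x)\|,\qquad r:R^n\to R^m. \tag{1}$$

If $A(x)$ is the Jacobian matrix of $r$, the gradient and the Hessian of $f$ are

$$g(x)=A(x)^Tr(x),\qquad G(x)=A(x)^TA(x)+\sum_{i=1}^m r_i(x)\nabla^2r_i(x). \tag{2}$$

A long-standing aim is a single descent method that uses only $r$ and $A$ and is fast whatever kind of solution $x^*$ it meets. Structured quasi-Newton methods [3] approximate the sum in (2), and hybrid methods [6] switch between Gauss-Newton and BFGS steps. The factorized methods of Yabe and Takahashi [20] obtain descent directions by approximating $G$ with $(A_k+L_k)^T(A_k+L_k)$. Xu, Ma and Kong [19] derived a Broyden class of updates for $L_k$ from generalized inverses, and proved that it is invariant and locally superlinearly convergent. Later methods added quadratic convergence for zero residuals [10,22] and global convergence [23].

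These superlinear rates all require $G(x^*)$ to be positive definite. This excludes non-isolated solutions, and also singular zeros such as that of Powell's singular function, one of the test problems in [19]. The restriction is real. For $r(x)=x^2$ and unit steps, the Gauss-Newton method multiplies the error by $1/2$. Every method that satisfies the structured secant equation of [19] multiplies it by $2/3$.

Several results are known for singular $G(x^*)$. The Levenberg-Marquardt method converges quadratically at zeros with a local error bound [21]. Wang, Fadili and Ochs [17] obtained superlinear rates for a regularized SR1 method when the objective satisfies the Polyak–Łojasiewicz (PL) inequality. Neither hypothesis holds for (1) at an isolated singular zero. For square systems with such a zero, Feng, Frank and Schnabel [5] proved that tensor methods converge with two-step or three-step Q-order $3/2$, provided that $A(x^*)$ has corank one and a second order condition holds. Methods with full quadratic models of the residuals [8,11] use second derivatives, or $n$ further Jacobians per iteration if these are replaced by differences.

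In this paper we give one method, with one Jacobian per iteration, that needs only the PL inequality for $\rho$ in place of $f$. Under assumption (A1) below, its iterates converge to a limit point $x^*$ in each of the following cases, at the rate stated.

1. If $r(x^*)=0$ and $\|r(x)\|\ge c\|x-x^*\|^2$ near $x^*$, then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$, whatever the rank of $A(x^*)$.
2. If $r(x^*)=0$ and a local error bound holds, then the distances to the solution set satisfy $\mathrm{dist}_{k+1}=o(\mathrm{dist}_k^2)$.
3. If $x^*$ is a local minimizer with $r(x^*)\ne0$ and $f$ satisfies the PL inequality near $x^*$, then $\mathrm{dist}_{k+1}=o(\mathrm{dist}_k)$.

The method does not test which case occurs, and it needs no Lipschitz constant, rank estimate or good initial approximation. We know of no earlier method with one Jacobian per iteration for which statement 1 or statement 2 has been proved in this generality.

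Several ingredients are borrowed. Secant approximation of every $\nabla^2r_i$ goes back to Brown and Dennis [2], and symmetric tensor updates are studied by Welzel and Hauser [18]. Our recursion for the error matrix is a variant of the one introduced by Thomas [16] for Broyden's method. Minimizing a model of the unsquared norm follows Nesterov [12], and the use of a matrix upper bound whose trace decreases is close to [14,17]. The new step is to damp with the *square root* of the error matrix. This makes the error of the model negligible compared with the decrease achieved. It does so without the usual bound on the step in terms of the distance to a solution, which is not available at a singular point.

Section 2 derives the updating formulae and states the method. Section 3 treats invariance. Section 4 proves global and superlinear convergence. Section 5 verifies the hypothesis for the classes above and extends the result to $\ell_1$ and minimax fitting.

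The following assumptions are used.

**(A1):** The second derivative $H(x)$ of $r$ exists and is locally Lipschitz continuous, and the iterates are bounded. (They are bounded whenever the level set $\{x\mid f(x)\le f(x_1)\}$ is.)

**(A2):** At the point $x^*$, with $\rho^*=\rho(x^*)$, there are $\mu>0$ and $\epsilon>0$ such that

$$\|\nabla\rho(x)\|^2=\frac{\|g(x)\|^2}{\|r(x)\|^2}\ \ge\ \mu\,(\rho(x)-\rho^*)\qquad\text{if }\|x-x^*\|\le\epsilon\text{ and }\rho(x)>\rho^*. \tag{3}$$

For $\rho^*=0$, condition (3) reads $\|g\|\ge\sqrt\mu\,\|r\|^{3/2}$, whereas the PL inequality for $f$ demands $\|g\|\ge c\|r\|$.

Throughout, $\|\cdot\|$ is the 2-norm, $\|u\|_D=(u^TDu)^{1/2}$, and $\preceq$ is the semidefinite order. We regard $H(x)$ as a symmetric bilinear map from $R^n\times R^n$ to $R^m$. For such a map $T$, the symbol $T[u]$ denotes the $m\times n$ matrix of $v\mapsto T[u,v]$, and $\|T\|=\max_{\|u\|=\|v\|=1}\|T[u,v]\|$. The Frobenius norm satisfies $\|T\|\le\|T\|_F\le n\|T\|$. From now on $r_k,A_k,g_k,\rho_k$ denote values at the iterate $x_k$.

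## 2. Factorized Secant Updating Formulae

At $x_k$ we hold a symmetric bilinear map $T_k$, which approximates $H(x_k)$, and a positive definite matrix $D_k$, which describes its error. The residual is modelled by

$$q_k(s)=r_k+A_ks+\tfrac12T_k[s,s]. \tag{4}$$

The Jacobian of this model is $A_k+T_k[s]$. Thus the correction $L_k$ of [19,20] is replaced by one that depends linearly on the step.

Let $\delta_k=x_{k+1}-x_k\ne0$ and $Y_k=A_{k+1}-A_k$. The secant equation is $\widehat T_k[\delta_k]=Y_k$. Let $\delta_k^-$ be a $\{1\}$-inverse of $\delta_k$, that is, a row vector with $\delta_k^-\delta_k=1$, and put $P_k=I-\delta_k\delta_k^-$. A symmetric solution of the secant equation is

$$\widehat T_k[u,v]=T_k[P_ku,P_kv]+(\delta_k^-u)Y_kv+(\delta_k^-v)Y_ku-(\delta_k^-u)(\delta_k^-v)Y_k\delta_k. \tag{5}$$

We choose the generalized inverse by

$$D_k^\#=D_k+\|\delta_k\|I,\qquad \delta_k^-=\frac{\delta_k^TD_k^\#}{\delta_k^TD_k^\#\delta_k}, \tag{6}$$

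and set

$$\widehat D_k=P_k^TD_k^\#P_k=D_k^\#-\frac{D_k^\#\delta_k\delta_k^TD_k^\#}{\delta_k^TD_k^\#\delta_k}. \tag{7}$$

Both quantities are then sized:

$$T_{k+1}=\beta_k\widehat T_k,\qquad D_{k+1}=\beta_k(\widehat D_k+\|\delta_k\|I),\qquad \beta_k=\frac1{1+2\|\delta_k\|}. \tag{8}$$

We start from $T_1=0$ and $D_1=I$. Since $0\preceq\widehat D_k\preceq D_k^\#$, induction gives $0\prec D_k\preceq I$.

Define

$$e_k(s)=s^TD_ks+\|s\|^3,\qquad p_k(s)=s^TD_k^{1/2}s+\|s\|^{5/2}. \tag{9}$$

It will be shown that a multiple of $e_k$ bounds the error of (4). The function $p_k$ is the damping term. For a parameter $\sigma\ge1$, the step is obtained by reducing

$$\Phi(s)=\|q_k(s)\|+\sigma p_k(s).$$

A global minimizer of the nonconvex function $\Phi$ is not needed. With $\tau_k=1+\|T_k\|_F$, put

$$\Psi(s;z)=\big\|q_k(z)+(A_k+T_k[z])(s-z)\big\|+\sigma p_k(s)+\frac{\tau_k}2\|s-z\|^2. \tag{10}$$

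This function is strongly convex in $s$. The vector inside the first norm differs from $q_k(s)$ by $\frac12T_k[s-z,s-z]$, so

$$\Psi(z;z)=\Phi(z),\qquad \Psi(s;z)\ge\Phi(s)+\tfrac12\|s-z\|^2. \tag{11}$$

Minimizing (10) is a damped Gauss-Newton step with the corrected Jacobian $A_k+T_k[z]$. It requires no evaluation of $r$ or $A$. We assume that these convex problems are solved exactly.

**Algorithm.** Choose $x_1$ and set $T_1=0$, $D_1=I$, $\sigma=1$, $k=1$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Starting from $z_0=0$, compute

$$z_{j+1}=\arg\min_s\Psi(s;z_j),\qquad \psi_j=\Psi(z_{j+1};z_j),\qquad j=0,1,\dots$$

Once $z_1$ is known, choose a tolerance $t_k\in(0,1/k]$. Set $\delta_k=z_j$ for the first $j\ge1$ such that

$$\Phi(z_j)-\psi_j\le t_k\,(\psi_0-\Phi(z_j)). \tag{12}$$

*Step 3.* Test whether

$$\rho(x_k+\delta_k)\le\Phi(\delta_k)-\tfrac12\sigma p_k(\delta_k). \tag{13}$$

If not, double $\sigma$ and return to Step 2.

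*Step 4.* Set $x_{k+1}=x_k+\delta_k$, apply (5)–(8), increase $k$ by one and go to Step 1.

**Lemma 2.1.** *If $g_k\neq0$, then $z_1\ne0$ and Step 2 ends with*

$$j\le1+\frac{\ln(2\rho_k/\|z_1\|^2)}{\ln(1+t_k)}.$$

*The trial step satisfies $\delta_k\ne0$ and*

$$\Phi(\delta_k)+\tfrac12\|z_1\|^2\le\psi_0\le\rho_k. \tag{14}$$

*Proof:* Since $\nabla p_k(0)=0$, the gradient of $\Psi(\cdot\,;0)$ at $0$ is $g_k/\rho_k\ne0$. Hence $z_1\neq0$. By (11), $\Phi(z_{j+1})\le\psi_j\le\Phi(z_j)$. Therefore the numbers $b_j=\psi_0-\Phi(z_j)$ are nondecreasing, and $\frac12\|z_1\|^2\le b_1\le b_j\le\psi_0\le\rho_k$. If (12) fails at $j$, then

$$b_{j+1}\ge b_j+\Phi(z_j)-\psi_j>(1+t_k)b_j.$$

This gives the bound on $j$ and (14). Finally, $\Phi(\delta_k)<\rho_k=\Phi(0)$, so $\delta_k\ne0$. ∎

## 3. Invariance

When $A_1$ has full column rank, it provides a natural scaling of the variables. By the *normalized method* we mean the algorithm applied in the variables $Bx$, where $B$ is any square matrix with $B^TB=A_1^TA_1$.

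**Theorem 3.1.** *Suppose that $A_1$ has full column rank and that $t_k$ depends only on $k$ and $\|z_1\|$. Then the normalized method is invariant under every transformation $y=Sx+b$ with $S$ nonsingular.*

*Proof:* Mark quantities of the transformed problem by a tilde. Its initial Jacobian is $A_1S^{-1}$, so $O=\widetilde BSB^{-1}$ is orthogonal. The two sets of normalized variables therefore differ by $O$ and a translation. Suppose that, in these variables, the $k$-th iterates correspond, the values of $\sigma$ agree, and

$$\widetilde T_k[Ou,Ov]=T_k[u,v],\qquad \widetilde D_k=OD_kO^T.$$

This is true for $k=1$. Then $\widetilde A_k=A_kO^T$, $\widetilde\tau_k=\tau_k$ and $\widetilde\Psi(Os;Oz)=\Psi(s;z)$. The minimizers are unique, so $\widetilde z_j=Oz_j$, and the tests (12) and (13) have the same outcomes in both problems. Thus $\widetilde\delta_k=O\delta_k$, and (5)–(8) give the same relations for $k+1$. ∎

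Assumptions (A1) and (A2) are preserved by a nonsingular linear change of variables, so the results below also apply to the normalized method. They do not require normalization or any rank condition on $A_1$.

## 4. Convergence Properties

Assumption (A1) is in force in this section. By (14), every trial step has length at most $R=\rho_1^{2/5}$. Let $\Omega$ be a closed ball containing all points within distance $R+1$ of the iterates. Choose $L_A$ and $L_H$ such that

$$\|H(x)\|\le L_A,\qquad \|H(x)-H(y)\|\le L_H\|x-y\|\qquad(x,y\in\Omega),$$

and put $\Gamma=2L_A+\frac12L_H$. The letter $C$ denotes positive constants that are independent of $k$ but may depend on the problem and the run.

The first lemma shows that $D_k$ bounds the error of $T_k$, although the algorithm does not know $\Gamma$.

**Lemma 4.1.** *For all $k$ and all $u,v\in R^n$,*

$$\|(T_k-H(x_k))[u,v]\|\le\Gamma\|u\|_{D_k}\|v\|_{D_k}. \tag{15}$$

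*In particular, $\{\tau_k\}$ is bounded. For $\|s\|\le R$,*

$$\|r(x_k+s)-q_k(s)\|\le\tfrac12\Gamma e_k(s),\qquad \|A(x_k+s)-A_k-T_k[s]\|\le\Gamma\sqrt{(1+R)\,e_k(s)}. \tag{16}$$

*Proof:* For $D\succeq0$ and $a\ge0$, the Cauchy–Schwarz inequality gives

$$\|u\|_D\|v\|_D+a\|u\|\|v\|\le\|u\|_{D+aI}\|v\|_{D+aI}. \tag{17}$$

Inequality (15) holds for $k=1$. Assume it for $k$, let $\|s\|\le R$, and put $\bar H=\int_0^1H(x_k+ts)\,dt$. Then $\bar H[s]=A(x_k+s)-A_k$, and $\bar H$ is within $\frac12L_H\|s\|$ of both $H(x_k)$ and $H(x_k+s)$. By (17),

$$\|(T_k-\bar H)[u,v]\|\le\Gamma\|u\|_{D_k+\|s\|I}\|v\|_{D_k+\|s\|I}. \tag{18}$$

Taking $u=s$ proves the second part of (16). Taylor's formula bounds the left side of the first part by $\frac12\Gamma s^TD_ks+\frac16L_H\|s\|^3\le\frac12\Gamma e_k(s)$.

Now let $s=\delta_k$ be the accepted step. Write $u=P_ku+(\delta_k^-u)\delta_k$, do the same for $v$, and use $\bar H[\delta_k]=Y_k$. This shows that (5) remains true when both $\widehat T_k$ and $T_k$ are replaced by $\bar H$. Subtracting, and using (18) and (7), we obtain

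$$\|(\widehat T_k-\bar H)[u,v]\|=\|(T_k-\bar H)[P_ku,P_kv]\|\le\Gamma\|u\|_{\widehat D_k}\|v\|_{\widehat D_k}.$$

Since $1-\beta_k=2\beta_k\|\delta_k\|$,

$$T_{k+1}-H(x_{k+1})=\beta_k\Big\{(\widehat T_k-\bar H)+(\bar H-H(x_{k+1}))-2\|\delta_k\|H(x_{k+1})\Big\}.$$

The last two terms in braces have total norm at most $\Gamma\|\delta_k\|$. Another application of (17) gives (15) for $k+1$. ∎

The next lemma explains the square root in (9). The ratio of the error bound to the damping term is controlled by the amount of trace that (7) removes.

**Lemma 4.2.** *For $s\ne0$ put $\eta_k(s)=\|(D_k+\|s\|I)s\|^2/e_k(s)$. Then*

$$e_k(s)\le\sqrt{\eta_k(s)}\;p_k(s),\qquad \eta_k(s)\le1+\|s\|. \tag{19}$$

*The accepted steps satisfy*

$$\sum_{k=1}^K\eta_k(\delta_k)\le n+2n\sum_{k=1}^K\|\delta_k\|. \tag{20}$$

*Moreover, $\sigma$ never exceeds $\bar\sigma=\max\{1,2\Gamma\sqrt{1+R}\}$, and at most $\log_2\bar\sigma$ trial steps are rejected in the whole run.*

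*Proof:* Let $M_a=s^T(D_k+\|s\|I)^as$. Then $M_1=e_k(s)$, $M_2=\eta_k(s)M_1$ and $M_{1/2}\le p_k(s)$. Hölder's inequality, applied in an eigenbasis of $D_k$, gives $M_1\le M_{1/2}^{2/3}M_2^{1/3}$. This is equivalent to $M_1\le\sqrt{\eta_k(s)}\,M_{1/2}$. The second part of (19) follows from $D_k\preceq I$.

By (6)–(8) and $\beta_k\le1$,

$$\operatorname{tr}D_{k+1}\le\operatorname{tr}D_k+2n\|\delta_k\|-\eta_k(\delta_k),$$

and summation gives (20).

Finally, (16) and (19) show that every trial step satisfies

$$\rho(x_k+\delta_k)\le\|q_k(\delta_k)\|+\tfrac12\Gamma\sqrt{1+R}\;p_k(\delta_k).$$

Hence (13) holds whenever $\sigma\ge\Gamma\sqrt{1+R}$. ∎

The algorithm therefore either stops at a stationary point or generates an infinite sequence. We consider the second case from now on. For the accepted step of iteration $k$, write $e_k=e_k(\delta_k)$ and $p_k=p_k(\delta_k)$, and define

$$\kappa_k=\frac{e_k}{p_k}+t_k,\qquad \lambda_k=\psi_0-\rho_{k+1}.$$

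From (13) and (14),

$$\big(\psi_0-\Phi(\delta_k)\big)+\tfrac12p_k\le\lambda_k\le\rho_k-\rho_{k+1}, \tag{21}$$

where both terms on the left are positive. By Lemma 4.2 and $t_k\le1/k$, the sequence $\{\kappa_k\}$ is bounded and

$$\sum_{k=1}^K\kappa_k^2\le C\Big(1+\sum_{k=1}^K\|\delta_k\|\Big). \tag{22}$$

**Lemma 4.3.** *There is a constant $C_1>0$ such that the function*

$$\pi(x)=\max_{\|d\|\le1}\big\{\rho(x)-\rho(x+d)-C_1\|d\|^2\big\}$$

*satisfies, for all $k$,*

$$\pi(x_{k+1})\le C\kappa_k\lambda_k. \tag{23}$$

*Proof:* Let $\|d\|\le1$, $q=q_k(\delta_k)$ and $J=A_k+T_k[\delta_k]$. By the definition of $\psi_j$, (12) and (21),

$$\Psi(\delta_k+d;\delta_k)\ge\Phi(\delta_k)-t_k\lambda_k.$$

Written out, this is

$$\|q\|-\|q+Jd\|\le\sigma\big(p_k(\delta_k+d)-p_k(\delta_k)\big)+\tfrac12\tau_k\|d\|^2+t_k\lambda_k. \tag{24}$$

The Hessians of the functions $p_k(\cdot)$ are uniformly bounded on $\|s\|\le R+1$. Also,

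$$\|\nabla p_k(\delta_k)\|\le2(\delta_k^TD_k\delta_k)^{1/2}+\tfrac52\|\delta_k\|^{3/2}\le4\sqrt{e_k}.$$

Since $\sigma$ and $\tau_k$ are bounded, the right side of (24) is at most $C(e_k+\|d\|^2)+t_k\lambda_k$.

On the other hand, (16) gives

$$\rho_{k+1}\le\|q\|+\tfrac12\Gamma e_k,$$

$$\rho(x_{k+1}+d)\ge\|q+Jd\|-\tfrac12\Gamma e_k-\Gamma\sqrt{(1+R)e_k}\,\|d\|-\tfrac12L_A\|d\|^2.$$

Combining these estimates, we find a constant $C_1$ such that

$$\rho_{k+1}-\rho(x_{k+1}+d)\le C_1(e_k+\|d\|^2)+t_k\lambda_k.$$

By (21), $e_k\le2(e_k/p_k)\lambda_k$, and (23) follows. ∎

Global convergence is now a short consequence.

**Theorem 4.4.** *Under* (A1), *$g_k\to0$ and $\min_{k\le K+1}\|g_k\|\le CK^{-3/5}$. Thus a point with $\|g\|\le\varepsilon$ is found within $O(\varepsilon^{-5/3})$ evaluations.*

*Proof:* Choose $M\ge4C_1\rho_1$ that also bounds $\|g\|$ and $\|G\|$ on $\Omega$. For $d=-g_k/M$,

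$$\frac{\|g_k\|^2}{2M}\le f(x_k)-f(x_k+d)\le\rho_1\big(\rho_k-\rho(x_k+d)\big).$$

Hence $\pi(x_k)\ge\|g_k\|^2/(4M\rho_1)$, and (23) gives $\|g_{k+1}\|^2\le C\kappa_k\lambda_k$. By (21), $\sum\lambda_k\le\rho_1$, so $g_k\to0$.

Again by (21), $\sum\|\delta_k\|^{5/2}\le2\rho_1$. Hölder's inequality and (22) then give $\sum_{k\le K}\kappa_k^2\le CK^{3/5}$. Therefore

$$\sum_{k=1}^K\|g_{k+1}\|^{4/3}\le C\Big(\sum_{k=1}^K\kappa_k^2\Big)^{1/3}\Big(\sum_{k=1}^K\lambda_k\Big)^{2/3}\le CK^{1/5},$$

which proves the bound. ∎

We turn to the local rate. Put $X^*=\{x\mid\rho(x)\le\rho^*\}$. If $x^*$ is a local minimizer, then near $x^*$ this is the set of minimizers with the same value. The following consequences of (A2) are of a standard kind (compare [4]), and we include the proof.

**Lemma 4.5.** *Suppose that* (A2) *holds. There is a ball $U$ centred at $x^*$ such that, for every $x\in U$ with $\Delta=\rho(x)-\rho^*>0$,*

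$$\Delta\le\Big(2+\frac{16C_1}\mu\Big)\pi(x),\qquad \operatorname{dist}(x,X^*)^2\le\frac{16}\mu\,\Delta. \tag{25}$$

*Proof:* Let $a=\min\{1,\epsilon/2\}$. Choose $U$ so small that $\|x-x^*\|\le\epsilon/2$, $\Delta\le C_1a^2$ and $16\Delta<\mu a^2$ on $U$. Let $V$ be the closed ball of radius $a$ about $x$.

Let $y$ minimize $\rho(y)+2C_1\|y-x\|^2$ over $V$. Then $\rho(x)-\rho(y)\ge2C_1\|y-x\|^2$, so

$$\pi(x)\ge\max\big\{\tfrac12(\rho(x)-\rho(y)),\ C_1\|y-x\|^2\big\}.$$

If $y$ is on the boundary of $V$, then $\pi(x)\ge C_1a^2\ge\Delta$. If $y$ is interior, then either $\rho(y)\le\rho^*$, or $\|\nabla\rho(y)\|\le4C_1\|y-x\|$ and (3) applies. In both cases

$$\rho(y)-\rho^*\le16C_1^2\|y-x\|^2/\mu\le16C_1\pi(x)/\mu.$$

Adding $\rho(x)-\rho(y)\le2\pi(x)$ proves the first inequality.

Next, let $y$ minimize $\max\{\rho(y)-\rho^*,0\}^{1/2}+\frac14\sqrt\mu\,\|y-x\|$ over $V$. Comparison with $x$ gives $\|y-x\|^2\le16\Delta/\mu<a^2$, so $y$ is interior. If $\rho(y)>\rho^*$, then by (3) the first term has a gradient of norm at least $\frac12\sqrt\mu$ at $y$. This contradicts minimality. Hence $y\in X^*$. ∎

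The main result is the following.

**Theorem 4.6.** *Suppose that* (A1) *holds and that* (A2) *holds at a limit point $x^*$ of $\{x_k\}$. Put $\Delta_k=\rho_k-\rho^*$ and $\mathrm{dist}_k=\operatorname{dist}(x_k,X^*)$. Then $x_k\to x^*$, and there are numbers $\omega_k$ with $\sum\omega_k^2<\infty$ such that, for all large $k$,*

$$\frac\mu{16}\,\mathrm{dist}_{k+1}^2\ \le\ \Delta_{k+1}\ \le\ \omega_k\,\mathrm{dist}_k^2. \tag{26}$$

*Consequently,*

$$\frac{\Delta_{k+1}}{\Delta_k}\to0,\qquad \frac{\mathrm{dist}_{k+1}}{\mathrm{dist}_k}\to0,\qquad \Delta_{k+1}\le\Big(\frac Ck\Big)^{k/2}\Delta_1,\qquad \|x_k-x^*\|\le C\Delta_k^{2/5}. \tag{27}$$

*If $x^*$ is a strict local minimizer, then $x_k\to x^*$ Q-superlinearly.*

*Proof:* By (21), $\{\rho_k\}$ decreases strictly. Its limit is $\rho^*$, so $\Delta_k>0$ and

$$\|\delta_k\|\le(2\Delta_k)^{2/5}. \tag{28}$$

Whenever $x_{k+1}\in U$, inequalities (25) and (23) give

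$$\Delta_{k+1}\le C\kappa_k\lambda_k. \tag{29}$$

Here $\kappa_k$ is bounded and $\lambda_k\le\Delta_k-\Delta_{k+1}$. Hence there is a fixed $\theta\in(0,1)$ such that $\Delta_{k+1}\le\theta\Delta_k$ whenever $x_{k+1}\in U$.

Since $x^*$ is a limit point, we can choose $l$ such that

$$\|x_l-x^*\|+\frac{(2\Delta_l)^{2/5}}{1-\theta^{2/5}}$$

is smaller than the radius of $U$. Suppose that $\Delta_j\le\theta^{j-l}\Delta_l$ for $l\le j\le k$. Then (28) gives $x_{k+1}\in U$, so the same bound holds for $j=k+1$. By induction, all later iterates lie in $U$. It follows that $\sum\|\delta_k\|<\infty$, that $x_k\to x^*$, and that the last bound in (27) holds. By (22), $\sum\kappa_k^2<\infty$.

For large $k$, choose $d$ with $x_k+d\in X^*$ and $\|d\|=\mathrm{dist}_k\le1$. Then $\|r_k+A_kd\|\le\rho^*+\frac12L_A\|d\|^2$ and $p_k(d)\le2\|d\|^2$. Therefore

$$\lambda_k\le\psi_0-\rho^*\le\Psi(d;0)-\rho^*\le C\,\mathrm{dist}_k^2.$$

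Together with (29) and (25), this proves (26) with $\omega_k=C\kappa_k$.

By (26), both $\Delta_{k+1}/\Delta_k$ and $\mathrm{dist}_{k+1}^2/\mathrm{dist}_k^2$ are at most $16\omega_k/\mu$ for large $k$. This gives the two limits in (27) and shows that $\sum(\Delta_{k+1}/\Delta_k)^2$ is finite. The arithmetic-geometric mean inequality then gives the third statement of (27). If $x^*$ is a strict local minimizer, then $\mathrm{dist}_k=\|x_k-x^*\|$ for large $k$. ∎

A smaller inner tolerance gives an order of convergence above one.

**Theorem 4.7.** *Suppose that the conditions of Theorem 4.6 hold and that $t_k\le\min\{1/k,\|z_1\|^{1/2}\}$ in Step 2. Then, for each integer $N>2n$, there is a constant $C_N$ such that for all large $k$*

$$\Delta_{k+N}\le C_N\,\Delta_k^{\,1+(N-2n)/5}. \tag{30}$$

*In particular, $\{x_k\}$ converges with R-order at least $(1+n/5)^{1/(3n)}$.*

*Proof:* Take $k$ so large that $a=(2\Delta_k)^{2/5}\le1$ and (29) holds from $k$ on. Let $j\ge k$. Then $\|\delta_j\|\le a$ by (28). By (14) and (21), the vector $z_1$ of iteration $j$ satisfies $\|z_1\|^2\le2\Delta_k$, so $t_j\le\sqrt a$.

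By (7) and the formula for the determinant of a rank-one modification,

$$\nu_j:=\frac{\det(\widehat D_j+aI)}{\det(D_j^\#+aI)}=\frac{a\,\delta_j^TD_j^\#(D_j^\#+aI)^{-1}\delta_j}{e_j}\in(0,1].$$

Apply $a\xi/(a+\xi)\le\sqrt{a\xi}$ to the eigenvalues $\xi$ of $D_j^\#$. This gives $\nu_j\le\sqrt a\,p_j/e_j$, and hence

$$\kappa_j\le2\sqrt a/\nu_j. \tag{31}$$

Since $\|\delta_j\|\le a$, we have $D_j^\#+aI\preceq2(D_j+aI)$ and $D_{j+1}+aI\preceq2(\widehat D_j+aI)$. Thus

$$\det(D_{j+1}+aI)\le4^n\nu_j\det(D_j+aI).$$

Each of these two determinants lies between $a^n$ and $2^n$, so

$$\prod_{j=k}^{k+N-1}\nu_j\ge4^{-nN}(a/2)^n.$$

By (29), $\Delta_{j+1}\le C\kappa_j\Delta_j$. Multiplying these inequalities and using (31) gives $\Delta_{k+N}\le C_Na^{N/2-n}\Delta_k$, which is (30). The R-order follows by taking $N=3n$ and using (27). ∎

## 5. Applications

We now verify (A2) for the cases listed in the introduction. In this section $c>0$ is a constant, and the growth conditions are required only near $x^*$.

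**Theorem 5.1.** *Suppose that* (A1) *holds and that $x^*$ is a limit point of $\{x_k\}$. In each of the following cases* (A2) *holds, and $x_k\to x^*$ at the rate stated.*

(a) *If $r(x^*)=0$ and $\rho(x)\ge c\|x-x^*\|^2$, then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

(b) *If $r(x^*)=0$ and $\rho(x)\ge c\operatorname{dist}(x,X^*)$, then $\mathrm{dist}_{k+1}=o(\mathrm{dist}_k^2)$.*

(c) *If $r(x^*)\ne0$ and $\|g(x)\|^2\ge c\,(f(x)-f(x^*))$, then $\mathrm{dist}_{k+1}=o(\mathrm{dist}_k)$.*

*Proof:* (a) Take $x^*=0$ and write $A_*=A(0)$. Let $x=v+w$ be any splitting with $\|w\|\le\|x\|$, and put $d=\frac12(x+w)$. Taylor's formula gives

$$r(x)-r(0)=A_*x+\tfrac12H(0)[x,x]+O(\|x\|^3),\qquad A(x)d=A_*d+H(0)[x,d]+O(\|x\|^3).$$

Subtracting, we obtain

$$A(x)d=r(x)-r(0)-\tfrac12A_*v+O(\|x\|\|w\|+\|x\|^3). \tag{32}$$

Let $v$ be the orthogonal projection of $x$ onto $\ker A_*$. By the growth condition,

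$$\|w\|\le C\|A_*x\|\le C(\rho(x)+\|x\|^2)\le C\rho(x).$$

Hence (32) becomes $A(x)d=r(x)+O(\|x\|\rho(x))$, and $g(x)^Td\ge\frac12\rho(x)^2$ near $0$. Since $\|d\|\le\|x\|\le(\rho(x)/c)^{1/2}$, inequality (3) holds with $\mu=c/4$. The point $x^*$ is a strict minimizer, so Theorem 4.6 gives the rate.

(b) Let $\bar x$ be a zero of $r$ nearest to $x$, and put $d=x-\bar x$. Then $A(x)d=r(x)+O(\|d\|^2)$ and $\|d\|\le\rho(x)/c$. Near $x^*$ we therefore have $g(x)^Td\ge\frac12\rho(x)^2$. So $\|\nabla\rho(x)\|\ge c/2$ wherever $\rho(x)>0$, which implies (3). By (26),

$$c\,\mathrm{dist}_{k+1}\le\Delta_{k+1}\le\omega_k\,\mathrm{dist}_k^2.$$

(c) We have $f(x)-f(x^*)=\frac12(\rho(x)+\rho^*)(\rho(x)-\rho^*)$, and near $x^*$ the function $\rho$ lies between two positive constants. Thus (3) holds and Theorem 4.6 applies. ∎

At a local minimizer, the hypothesis of (c) is equivalent to quadratic growth of $f$ away from the set of minimizers [13]. Cases (b) and (c) together include every minimizer with $G(x^*)$ positive definite, which is the setting of [19].

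**Example 1.** Powell's singular function is

$$r(x)=\big(\xi_1+10\xi_2,\ \sqrt5(\xi_3-\xi_4),\ (\xi_2-2\xi_3)^2,\ \sqrt{10}(\xi_1-\xi_4)^2\big)^T,\qquad x=(\xi_1,\dots,\xi_4)^T.$$

Its Jacobian at the solution $0$ has corank two. The four linear forms are independent, so the level sets are bounded and $\rho(x)\ge c\|x\|^2$ near $0$. Since $f$ is convex, $0$ is its only stationary point. By Theorems 4.4 and 5.1(a), from every starting point the method either reaches the solution or converges to it Q-superlinearly.

**Example 2.** Assumption (A2) can also hold at zeros that are non-isolated and have no Lipschitz error bound. Let $r(Z)=F(ZZ^T)$, where the matrix $Z$ has any number of columns. Suppose that $F$ is smooth, that $F(Z_*Z_*^T)=0$, and that $F'(Z_*Z_*^T)$ is injective on symmetric matrices. The matrix $Z_*$ may be rank deficient.

Consider the subspace $\mathcal S=\{Z\mid Z_*^TZ\text{ is symmetric}\}$. For $Z\in\mathcal S$ near $Z_*$, the matrix $Z_*^TZ$ is positive semidefinite. Indeed, its range lies in the range of $Z_*^T$, on which $Z_*^TZ_*$ is positive definite. With $E=Z-Z_*$, the expansion used in [7] gives

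$$\|ZZ^T-Z_*Z_*^T\|_F^2=2\operatorname{tr}(Z_*^TZE^TE)+2\|Z_*^TE+\tfrac12E^TE\|_F^2+\tfrac12\|E^TE\|_F^2\ge c\|E\|_F^4.$$

So the proof of Theorem 5.1(a) gives (3) for the restriction of $r$ to $\mathcal S$. The full gradient is at least as long as the restricted one. Every $Z$ is carried into $\mathcal S$ by an orthogonal matrix $O$ that minimizes $\|ZO-Z_*\|_F$, and this changes neither $\rho$ nor $\|g\|$. Hence (A2) holds at $Z_*$.

Finally, the local analysis does not depend on the Euclidean norm of the residual. Let $h\ge0$ be convex with Lipschitz constant one. Put $\rho=h\circ r$, use $h$ in place of the first norm in $\Phi$ and $\Psi$, and let the algorithm stop when $z_1=0$. In (A2), read $\|\nabla\rho(x)\|$ as the slope

$$\limsup_{y\to x}\frac{\max\{\rho(x)-\rho(y),0\}}{\|x-y\|}.$$

**Theorem 5.2.** *Theorems 4.6 and 4.7 hold for $\rho=h\circ r$. Suppose further that $h$ is polyhedral, for example a scaled $\ell_1$ norm or the $\ell_\infty$ norm. If* (A1) *holds and $\rho(x)\ge\rho(x^*)+c\|x-x^*\|^2$ near a limit point $x^*$, then $x_k\to x^*$ Q-superlinearly.*

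*Proof:* Once $z_1\ne0$, the proofs of Lemmas 2.1, 4.1–4.3 and 4.5 and of Theorems 4.6 and 4.7 use only that the norm is nonnegative, convex and 1-Lipschitz. In Lemma 4.5 the gradient enters only through the slope at an interior minimizer. This proves the first statement.

For the second, take $x^*=0$ and put $\Delta=\rho(x)-\rho^*$. For small $y$ we have $h(r(0)+y)=\rho^*+h'(y)$, where $h'$ is a maximum of finitely many linear forms. Let $v$ be the projection of $x$ onto the cone $\{v\mid h'(A_*v)\le0\}$, and let $w=x-v$. Then $\|w\|\le\|x\|$. Hoffman's bound [9] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence

$$\|w\|\le C\max\{h'(A_*x),0\}\le C(\Delta+\|x\|^2)\le C\Delta.$$

With $d=\frac12(x+w)$, formula (32) gives, as $t\downarrow0$,

$$r(x-td)-r(0)=(1-t)(r(x)-r(0))+\tfrac12tA_*v+O(t\|x\|\Delta)+o(t).$$

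Since $h'$ is sublinear and $h'(A_*v)\le0$, it follows that

$$\rho(x-td)-\rho^*\le(1-t/2)\Delta+o(t)$$

for $x\ne0$ near $0$. The slope at $x$ is therefore at least $\Delta/(2\|x\|)\ge\frac12\sqrt{c\Delta}$. This is (A2), and Theorem 4.6 applies. ∎

Theorem 5.2 needs neither strict complementarity nor uniqueness of multipliers. For nonlinear programs, Anitescu [1] obtained superlinear convergence under quadratic growth and the Mangasarian–Fromovitz condition by using exact second derivatives.

## 6. Conclusion

A factorized correction that depends linearly on the step, combined with damping by the square root of its error matrix, gives superlinear convergence without a positive definite Hessian. Under (A1), the method drives the gradient to zero and uses one residual and one Jacobian per iteration, apart from finitely many rejected trials. If the residual norm also satisfies the PL inequality near a limit point, the residual norms converge Q-superlinearly. One estimate, (26), covers singular zeros with quadratic growth, zeros with an error bound, and non-isolated solutions with nonzero residual that satisfy the PL inequality.

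The rates count evaluations of $r$ and $A$, not arithmetic operations. The method stores $O(mn^2)$ numbers, compared with $O(mn)$ for the factorized updates of [19,20]. Low-rank tensor models [15] are also much cheaper to store. The bound in Lemma 2.1 on the number of inner problems grows as the tolerance decreases. The method is therefore intended for problems in which evaluations dominate the cost. No numerical experiments are reported here, and it remains open whether the same rates are possible with $O(mn)$ storage.
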